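Claude

*Autonomous unpublished manuscript*

*Research article*

# Exact minimax risk of transfer learning for sparse linear discriminant analysis under mean–variance similarity

**Abstract:** We study sparse linear discriminant analysis with auxiliary studies whose class means and covariance matrices lie within given distances of those of the target. We first determine the order of the minimax relative excess risk, capped at one, for all study sizes, similarity radii and signal strengths. No eigenvalue condition is required. We then obtain the exact asymptotic constant when the error in the class midpoint is negligible. It is given by a convex program in three variables, and it is attained by weighting the sources separately for the means and for the covariance. An adaptive classifier, which uses neither the radii, the sparsity nor the signal strength, attains this constant up to an explicit remainder.

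**Keywords:** transfer learning; linear discriminant analysis; mean–variance similarity; exact minimax risk; aggregation

**Mathematics Subject Classification:** 62H30, 62C20

## 1. Introduction

A small study is often accompanied by larger studies of related populations. Borrowing from them reduces sampling error and introduces bias. It is natural to ask how much the best procedure can gain.

This question has been studied in several statistical models. Li et al. considered sparse regression [2] and graphical models [3]. Chakraborty and Maity [4] found the minimax rate for an unstructured parameter when each source has its own bias radius, and showed that adaptation to the radii is not always free. Meng and Li [5] studied honest confidence intervals with heterogeneous sources.

For linear discriminant analysis (LDA) with one study of size $n_0$, Cai and Liu [6] introduced the linear programming discriminant (LPD). Cai and Zhang [7] showed that, with sparsity $s$, bounded eigenvalues and $\log p\asymp\log(p/s)$, the minimax excess risk has order $s\log p/n_0$. A growing class separation $D$ multiplies it by $e^{-(1/8+o(1))D^2}$. Transfer has been studied for Gaussian mixtures with $n_0\gtrsim p$ [8], for random-effects LDA [9], and for LDA with spiked covariances [10].

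Our starting point is the work of Wang et al. [1], who introduced mean–variance similarity and the Trans-LPD classifier. They assume bounded eigenvalues, $D\asymp1$ and $n_0\gtrsim s\log p$. For a fixed subset $S$ of the $K$ sources, with pooled sample size $N$ and moment discrepancy $\eta_S$, their Theorem 2.1 compares the error $R_n^S$ of Trans-LPD with the Bayes error $R$:

$$
\frac{R_n^S}{R}-1=O_p\left(\sqrt{\frac{s\log(pK)}{N}}+\sqrt s\,\eta_S+\sqrt{\frac{s\log p}{n_0}}\right).\tag{1.1}
$$

The last term does not decrease as auxiliary data are added, and no lower bound is given. We replace (1.1) by matching upper and lower bounds, and then by an asymptotic equality. To our knowledge, neither was previously available for this model.

### 1.1. Model set-up

Study $k=0,\dots,K$ provides $n_{jk}$ observations from $N(\mu_j^{(k)},\Sigma^{(k)})$ in class $j=1,2$. All observations are independent, and all covariance matrices are positive definite. Set $n_k=n_{1k}+n_{2k}$ and $n=\sum_kn_k$. Study $0$ is the target, and we omit its superscript. Write

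$$
\Omega=\Sigma^{-1},\quad \delta=\mu_1-\mu_2,\quad \mu=\frac{\mu_1+\mu_2}2,\quad \beta=\Omega\delta,\quad \Delta^{(k)}=\Sigma^{(k)}\Omega-I_p.
$$

Let $D>0$, and let $a_k,b_k\in[0,\infty)$ with $a_0=b_0=0$. The class $\Theta=\Theta(s,D,a,b)$ consists of all parameters such that $\|\beta\|_0\le s$, $\delta^\top\Omega\delta=D^2$ and, for all $j,k$,

$$
(\mu_j^{(k)}-\mu_j)^\top\Omega(\mu_j^{(k)}-\mu_j)\le a_k^2,\qquad \text{the spectral radius of }\Delta^{(k)}\text{ is at most }b_k.\tag{1.2}
$$

For $0<q\le1$, let $\Theta_q$ be defined in the same way, but with every row and column of $\Delta^{(k)}$ having $\ell_q$ norm at most $b_k$. This is the similarity condition of [1], with one pair of radii per source. We have $\Theta_q\subset\Theta_1\subset\Theta$. In upper bounds we also allow infinite radii.

A classifier $\psi$ takes the value $1$ for class 1 and $0$ for class 2. Let $R(\psi)$ be its target misclassification rate under equal priors. Fisher's rule $\mathbb 1\{\beta^\top(z-\mu)\ge0\}$ attains the minimum $R=\Phi(-D/2)$. Define

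$$
\mathcal L(\psi)=\frac{R(\psi)}R-1,\qquad \mathfrak R(\Theta)=\inf_{\hat\psi}\sup_\Theta E\,\mathcal L(\hat\psi),\qquad \kappa=\frac{D\phi(D/2)}{4R}\asymp D+D^2 .
$$

The infimum includes nonlinear classifiers and randomized procedures.

### 1.2. Article structure and notations

Section 2 gives the method and the theorems. Section 3 evaluates the formulas in examples, and Section 4 concludes. All proofs are in the Appendix.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Put $\|v\|_A^2=v^\top Av$, $\|v\|=\|v\|_\Sigma$ and $\langle v,v'\rangle=v^\top\Sigma v'$. The Euclidean norm is $\|v\|_2$. With $\gamma=\beta/D$, the error of a direction $u\neq0$ is

$$\ell(u)=\big\|\,u/\|u\|-\gamma\,\big\|\le 2\min\{1,\|u-\gamma\|\}.$$

For a random variable, $\|X\|_{\rm sg}=\inf\{x>0:Ee^{X^2/x^2}\le2\}$.

## 2. Transfer learning for linear discriminant analysis

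We first derive the source weights and then construct the classifier.

### 2.1. Rationale and moment equations

The two sides of the moment equation $\Sigma\beta=\delta$ need not be estimated from the same sources. Indeed, (1.2) gives two separate bounds:

$$
|v^\top(\mu_j^{(k)}-\mu_j)|\le a_k\|v\|,\qquad |v^\top(\Sigma^{(k)}-\Sigma)v'|\le b_k\|v\|\|v'\|.\tag{2.1}
$$

The effective sample sizes at bias level $t$ are

$$
N_M(t)=\sum_{k:\,a_k\le t}\frac{n_k}{1+b_k},\qquad N_V(t)=\sum_{k:\,b_k\le t}n_k .
$$

Following the bias–variance function of [4], define

$$
\mathcal E_M(x)=\min_{t\ge0}\Big\{t^2+\frac x{N_M(t)}\Big\},\qquad \mathcal E_V(x)=\min_{t\ge0}\Big\{t^2+\frac x{N_V(t)}\Big\}.
$$

With $d=s\log(p/s)$, the rates for the direction and for the midpoint will be

$$
\mathcal E=\frac{\mathcal E_M(d)}{D^2}+\mathcal E_V(d),\qquad \mathcal E_0=\mathcal E_M(1).\tag{2.2}
$$

The exact constant requires finer weights. Let $j=1,2$ index the class means and $j=3$ the covariance, and set

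$$
(c_j,m_{jk},h_{jk})=\Big(\frac1D,\frac{n_{jk}}{1+b_k},a_k\Big)\quad(j=1,2),\qquad (c_3,m_{3k},h_{3k})=(1,n_k,b_k).
$$

Define

$$
\rho=\max\Big\{\frac{r_1+r_2}D+r_3:\ F(r)\le2d\Big\},\qquad F(r)=\sum_{j=1}^3\sum_{k=0}^Km_{jk}(r_j-h_{jk})_+^2 .\tag{2.3}
$$

From now on $r$ denotes a maximizer, and $g_{jk}=(r_j-h_{jk})_+$. The constraint is active and $F$ is continuously differentiable. Hence $\sum_km_{jk}g_{jk}=\Lambda c_j$ for some $\Lambda>0$, and $0<r_j\le\rho/c_j$. For each $j$, the weights $w_{jk}=m_{jk}g_{jk}/(\Lambda c_j)$ sum to one. Since $h_{jk}=r_j-g_{jk}$ whenever $w_{jk}>0$, their total bias is

$$
\sum_{j,k}c_jw_{jk}h_{jk}=(1-\tau)\rho,\qquad \tau=\frac{2d}{\Lambda\rho}\in(0,1].\tag{2.4}
$$

The number $\rho$ is a modulus of continuity in the sense of Donoho [11]. Weights of this positive-part form appear in [5] for a scalar confidence interval.

### 2.2. Trans-MV algorithm

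#### 2.2.1. Data processing and notations

Fix $0<\epsilon\le1/10$. From each class sample of each study, take disjoint pilot and midpoint parts of size $\max\{2,\lceil\epsilon n_{jk}\rceil\}$. For Steps 2–4, also set aside a validation part of that size, and call the rest the main part.

Let $t_M,t_V,t_0$ attain the minima in $\mathcal E_M(d),\mathcal E_V(d),\mathcal E_M(1)$. We use three weighted averages.

- $\tilde\mu_j$ averages the pilot means of class $j$ over $\{k:a_k\le t_M\}$, with weights proportional to $n_k/(1+b_k)$. Put $\tilde\delta=\tilde\mu_1-\tilde\mu_2$.
- $\tilde\Sigma$ averages the unbiased within-class pilot covariance matrices over $\{k:b_k\le t_V\}$, with weights proportional to $n_k$.
- $\hat\mu$ averages the midpoints of the two class means, computed from the midpoint parts, over $\{k:a_k\le t_0\}$, with weights proportional to $n_k/(1+b_k)$.

A direction $u$ defines the classifier $\psi_u(z)=\mathbb 1\{u^\top(z-\hat\mu)\ge0\}$. If $\tilde\Sigma$ is not positive definite on $2s$-sparse vectors, or if an output is zero, Steps 1 and 3 return the first coordinate vector $e_1$.

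#### 2.2.2. The steps of the Trans-MV algorithm

**Step 1: Pilot direction.** Let $\tilde\gamma$ maximize $u^\top\tilde\delta$ subject to $\|u\|_0\le s$ and $\|u\|_{\tilde\Sigma}=1$.

**Step 2: Local candidates.** For a sufficiently large constant $M_\epsilon$, let

$$
\mathcal B=\{u:\|u\|_0\le s,\ \|u\|_{\tilde\Sigma}=1,\ \|u-\tilde\gamma\|_{\tilde\Sigma}\le M_\epsilon\rho\}.
$$

For each set of $s$ coordinates, take a maximal $\rho/\log(p/s)$-separated subset, in $\|\cdot\|_{\tilde\Sigma}$, of the elements of $\mathcal B$ supported there. Let $\mathcal N$ be the union of these subsets.

**Step 3: Aggregation using the target and auxiliary data.** Put $\nu=\lceil1/\epsilon\rceil$ and $T=\lfloor(1-4\epsilon)n/\nu\rfloor$, and let $\pi_1$ be uniform on $\mathcal N$. For $i=1,\dots,T$, set $f_i=\sum_u\pi_i(u)u$ and draw a class and a study $(j,k)$ with probability $n_{jk}/n$. Take $\nu$ unused observations from that main part, with mean $\bar x$ and unbiased covariance matrix $S$. Compute

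$$
G_i=\frac{\tilde\delta}D+n\Big\{(-1)^{j-1}\frac{w_{jk}}{Dn_{jk}}(\bar x-\tilde\mu_j)-\frac{w_{3k}}{n_k}Sf_i\Big\},\qquad \zeta_i(u)=\frac\Lambda{\rho T}(u-f_i)^\top G_i,
$$

and update

$$
\pi_{i+1}(u)\propto\pi_i(u)\max\{1+\zeta_i(u),1/2\}.
$$

Return $\hat\gamma=T^{-1}\sum_if_i$. If a main part runs out, return $\tilde\gamma$.

**Step 4: Adaptation by validation.** When $s,D,a,b$ are unknown, let

$$\mathcal G=\{n^{-1}(1+1/\log n)^i:i=0,1,\dots\}\cap(0,2n].$$

Run Steps 1–3 for all trial values $D'\in\mathcal G$, $s'\in\{\lfloor g\rfloor:g\in\mathcal G\}\cap[2,p/2]$ and $a_k',b_k'\in\mathcal G\cup\{\infty\}$, $k\ge1$. Among the outputs, select one maximizing $u^\top\hat\delta_V/\|u\|_{\hat\Sigma_V}$, where the moments come from the target validation parts. Compute $\hat\mu$ from the target midpoint parts alone. Denote the resulting classifier by $\hat\psi_A$.

**Remark 1.** Step 3 uses a truncated form of the Prod update [12,13]. Applying such updates to a linearized loss and averaging the iterates is also a known device [14]. Here the gradients are biased. The weights $w_{jk}$ and the learning rate $\Lambda/(\rho T)$ are chosen so that bias and sampling error add up to exactly $\rho$.

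### 2.3. Asymptotic properties of Trans-MV

We use two conditions.

**(C1).** $2\le s\le p/2$, $n_{jk}\ge4$ and $C_0^{-1}\le n_{1k}/n_{2k}\le C_0$ for all $j,k$.

**(C2).** Along a sequence of problems, $s\to\infty$, $p/s\to\infty$, $\min_kn_k/\log(K+2)\to\infty$ and $(1+D)\rho\to0$.

Constants $c,C$, and those in $\asymp$, depend only on $C_0$. The symbols $C_\epsilon$, $O(\cdot)$ and $o(\cdot)$ may also depend on $\epsilon$. Under C1, $\rho^2\asymp\mathcal E$ (Appendix A). Condition C2 allows the target sample to be much smaller than $s\log p$.

**Lemma 2.1.** *(i) Under C1, $\|\ell(\tilde\gamma)\|_{\rm sg}\le C_\epsilon\sqrt{\mathcal E}$ on $\Theta$.*

*(ii) Under C1–C2, for each sufficiently small $\epsilon$ and uniformly on $\Theta$,*

$$
E\,\ell^2(\hat\gamma)\le(1+C\epsilon+o(1))\rho^2,\qquad \|\ell(\hat\gamma)\|_{\rm sg}=O(\rho).
$$

*This remains true if the algorithm uses $D$ while the true separation is $D_*=(1+o(1))D$.*

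**Theorem 2.1** (Minimax rate). *Under C1,*

$$
\mathfrak R(\Theta_1)\wedge1\ \asymp\ \mathfrak R(\Theta)\wedge1\ \asymp\ \Psi:=\min\{1,\ D,\ (D+D^2)(\mathcal E+\mathcal E_0)\}.\tag{2.5}
$$

*If $(1+D)^2(\mathcal E+\mathcal E_0)\le c$, then $\psi_{\tilde\gamma}$ with $\epsilon=1/10$ attains this rate. For every $\hat\psi$, some parameter in $\Theta_1$ satisfies $P\{\mathcal L(\hat\psi)\ge c\Psi\}\ge c$.*

In particular, for $D\ge1$, the convergence $R(\hat\psi)/R\to1$ in probability is uniformly achievable if and only if

$$
\mathcal E_M(d)+D^2\mathcal E_V(d)+D^2\mathcal E_M(1)\to0.\tag{2.6}
$$

The next theorem is the main result.

**Theorem 2.2** (Exact minimax risk). *Suppose C1–C2 hold and $\mathcal E_0=o(\rho^2)$. Then*

$$
\inf_{\hat\psi}\sup_\Theta\{E\,R(\hat\psi)-R\}=(1+o(1))\,\frac D4\,\phi\Big(\frac D2\Big)\rho^2 .\tag{2.7}
$$

*For small $\epsilon$, the classifier $\psi_{\hat\gamma}$ attains this value within a factor $1+C\epsilon+o(1)$.*

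Since $\mathcal E_0\le1/N_M(0)\le1/n_0$, the midpoint condition holds whenever $N_M(0)\rho^2\to\infty$. The constant $2s\log(p/s)$ in (2.3) is known for sparse normal means [15] and for regression with isotropic Gaussian design [16,17]. In (2.7), the covariance is arbitrary and unknown, and the sources are biased.

**Theorem 2.3** (Adaptive Trans-MV). *Let*

$$\mathcal E_A=\frac{(1+D^{-2})(K+1)\log\log n}{n_0}.$$

*Suppose C1–C2 hold and $D^2\mathcal E_A\to0$. For each sufficiently small $\epsilon$,*

$$
\sup_\Theta E\,\mathcal L(\hat\psi_A)\le\kappa\{(1+C\epsilon+o(1))\rho^2+C_\epsilon\mathcal E_A\}.
$$

*If $\mathcal E_A=o(\rho^2)$, the right side is $(1+C\epsilon+o(1))\mathfrak R(\Theta)$.*

No gap between informative and non-informative sources is needed. Adding a source cannot increase $\rho$, so negative transfer is controlled at the level of the leading constant. By comparison, Theorem 2.2 of [1] competes with a nested family of pooled estimators and has a remainder of order at least $n_0^{-1/2}$.

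Steps 1–4 search over supports. With bounded eigenvalues, a convex program attains the rate. Let $\|z\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $z$ in absolute value; a constraint in this norm is used in [18]. Define

$$
\hat\beta\in\arg\min\big\{\|v\|_1:\ \|\tilde\Sigma v-\tilde\delta\|_{(s)}\le C_3D\sqrt{\mathcal E}\big\}.
$$

**Proposition 2.1.** *Suppose C1 holds, the eigenvalues of $\Sigma$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$, $d\to\infty$ and $(1+D)^2(\mathcal E+\mathcal E_0)\to0$. For a large constant $C_3$, $\mathcal L(\psi_{\hat\beta})=O_p(\Psi)$.*

## 3. Examples

**Common radii.** As in [1], let $D\asymp1$, $a_k=\sqrt{h_M}$ and $b_k=h_1\le1$ for $k\ge1$. Theorem 2.1 gives

$$
\mathfrak R(\Theta_1)\asymp1\wedge\Big\{\frac dn+\min\Big(h_M+h_1^2,\frac d{n_0}\Big)\Big\}.
$$

This is at most a constant times the square of (1.1). It can tend to zero with $n_0$ fixed.

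**Complementary sources.** Let $D\asymp1$, $n_1=n_2$, $(a_1,b_1)=(0,1)$ and $(a_2,b_2)=(1,0)$, with $n_0$ fixed. With either source alone, the minimax excess risk is bounded away from zero. With both, it has order $1\wedge d/n$, although neither source is similar to the target in both respects.

**Strong signals.** For $D\ge1$ and no sources, (2.6) reads $n_0\gg D^2d$. A sufficiently large source with the same covariance and unrelated means reduces this to $n_0\gg d+D^2$.

**Exact constants.** Suppose the classes have equal sizes, each $a_k$ is either $0$ or at least $D\rho$, and each $b_k$ is either $0$ or at least $\rho$. Then

$$
\rho^2=2s\log(p/s)\Big\{\frac4{D^2N_M(0)}+\frac1{N_V(0)}\Big\}.
$$

Under the conditions of Theorem 2.2, an unlimited source sharing only the covariance thus multiplies the minimax excess risk by $4/(4+D^2)$. One sharing only the means multiplies it by $D^2/(4+D^2)$.

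## 4. Conclusions

We determined the minimax rate of sparse LDA under mean–variance similarity, and the exact constant when the midpoint error is negligible. The optimal procedure borrows means and covariances with different weights.

Several questions remain. The exact constant is proved for $\Theta$. For $\Theta_1$ we determine only the order, and for $\Theta_q$ with $q<1$ we give only upper bounds. We do not know whether the constant is attainable in polynomial time. We also do not claim that $\mathcal E_A$ is optimal, although the results of [4] suggest that some remainder is necessary.

## Appendix

We use two consequences of the definitions. First, if $t^2=\mathcal E_M(x)/2$, then $t^2+x/N_M(t)\ge2t^2$, so

$$
t^2N_M(t)\le x.\tag{A.1}
$$

The same holds with $V$ in place of $M$. Second, by (2.1), for fixed $u$ with $\|u\|=1$ the variable $u^\top(\hat\mu-\mu)$ is normal with second moment at most $C_\epsilon\mathcal E_0$.

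### Appendix A. Control of the moments and of the risk

We first show $\rho^2\asymp\mathcal E$. By (A.1), the point $(t,t,0)$ is feasible in (2.3) for $t^2=\mathcal E_M(d)/2$, and $(0,0,t)$ is feasible for $t^2=\mathcal E_V(d)/2$. Thus $\rho^2\ge c\mathcal E$. Conversely, $F(r)\le2d$ gives $r_j\le t_M+C\sqrt{d/N_M(t_M)}$ for $j=1,2$, and $r_3\le t_V+\sqrt{2d/N_V(t_V)}$. Thus $\rho^2\le C\mathcal E$.

Given a family of subspaces, let $\xi$ be the smallest number such that

$$
|v^\top(\tilde\mu_j-\mu_j)|\le D\xi\|v\|,\qquad |v^\top(\tilde\Sigma-\Sigma)v'|\le\xi\|v\|\|v'\|\tag{A.2}
$$

whenever $v,v'$ lie in a common member of the family. Unless stated otherwise, the family consists of the coordinate subspaces of dimension $2s$.

**Lemma A.1.** *For $x\ge0$, $P\{\xi\wedge1>C_\epsilon\sqrt{\mathcal E(1+x/d)}\}\le e^{-x}$. Hence $\|\xi\wedge1\|_{\rm sg}\le C_\epsilon\sqrt{\mathcal E}$.*

*Proof.* We may assume $\mathcal E\le1$, so $t_V\le1$. Write $N_M=N_M(t_M)$ and $N_V=N_V(t_V)$. By (2.1), the biases contribute at most $t_M/D+t_V$ to $\xi$.

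Take a $1/4$-net of the $\|\cdot\|$-unit sphere of each subspace. These nets have at most $\binom p{2s}9^{2s}\le e^{Cd}$ points in total. The norm of a linear or symmetric bilinear form is at most twice the maximum, over the net, of the absolute value of that linear or associated quadratic form.

At a net point, $v^\top\tilde\mu_j$ is normal with variance at most $C_\epsilon/N_M$. Also $v^\top\tilde\Sigma v$ is a weighted sum of at most $N_V$ independent $\chi^2_1$ variables, with weights at most $C_\epsilon/N_V$. Put $y=Cd+x$. By the Gaussian tail bound, Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$ the centered terms contribute at most

$$
C_\epsilon\Big\{\sqrt{y/(D^2N_M)}+\sqrt{y/N_V}+y/N_V\Big\}.
$$

After truncation at one, the last term is dominated by the second. The final claim follows because $d\ge1$. □

**Lemma A.2.** *Let $\hat u$ maximize $u^\top\tilde\delta/\|u\|_{\tilde\Sigma}$ over a set $\mathcal U$. If (A.2) holds on $\operatorname{span}(u,\gamma)$ for every $u\in\mathcal U$, then $\ell(\hat u)\le\ell(u)+C(\xi\wedge1)$ for all $u\in\mathcal U$.*

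*Proof.* We may assume $\xi\le1/4$ and $\|u\|=1$. Since $\langle u-\gamma,\gamma\rangle=-\ell^2(u)/2$ and $\langle u-\gamma,u+\gamma\rangle=0$,

$$
\frac{u^\top\tilde\delta}D=\frac{\gamma^\top\tilde\delta}D-\frac{\ell^2(u)}2+O(\xi\ell(u)),\qquad \|u\|_{\tilde\Sigma}^2=\|\gamma\|_{\tilde\Sigma}^2+O(\xi\ell(u)).
$$

The first quantity is bounded, and both squared norms lie in $[3/4,5/4]$. The criterion, multiplied by $\|\gamma\|_{\tilde\Sigma}/D$, therefore equals $\gamma^\top\tilde\delta/D-\ell^2(u)/2+O(\xi\ell(u))$, with an absolute constant. Comparing $\hat u$ with $u$ gives $\ell^2(\hat u)-\ell^2(u)\le C\xi\{\ell(\hat u)+\ell(u)\}$. □

**Lemma A.3.** *Let $y=D/2$, $\ell=\ell(u)$ and $\omega=u^\top(\hat\mu-\mu)/\|u\|$. Then*

$$
\mathcal L(\psi_u)\le\kappa e^{y^2\ell^2/2}\{\ell^2+2y^{-2}(\cosh(y\omega)-1)\}.\tag{A.3}
$$

*Suppose $u$ is random, $\|\ell\|_{\rm sg}\le x$, and $\omega$ given $u$ is normal with second moment at most $z^2$. If $D(x+z)\le c$, then*

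$$
E\,\mathcal L(\psi_u)\le\kappa\{E\ell^2+CD^2x^4+Cz^2\}.\tag{A.4}
$$

*Proof.* With $h=y(1-\ell^2/2)$, we have $R(\psi_u)=\{\Phi(-h+\omega)+\Phi(-h-\omega)\}/2$. This is even in $\omega$. For $\omega\ge0$ its derivative is $\phi(h)e^{-\omega^2/2}\sinh(h\omega)\le\phi(h_+)\sinh(y\omega)$. Also $\Phi(-h)-\Phi(-y)\le(y-h)\phi(h_+)$ and $\phi(h_+)\le\phi(y)e^{y^2\ell^2/2}$. These inequalities give (A.3).

For (A.4), use $E\{\cosh(y\omega)\mid u\}\le e^{y^2z^2/2}$, the inequality $e^t\le1+te^t$, and the bound on $\|\ell\|_{\rm sg}$. □

### Appendix B. Proof of Lemma 2.1

*Proof.* Part (i) follows from Lemmas A.1 and A.2 with $u=\gamma$. We prove (ii) with true separation $D_*$ and $\gamma=\beta/D_*$. This changes only the constants in those lemmas.

**Localization.** If $\xi\le1/2$, then $\|\tilde\gamma-\gamma\|\le C\xi$ and $\|\hat\gamma-\tilde\gamma\|\le\sqrt2M_\epsilon\rho$. Hence, in all cases,

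$$
\ell(\hat\gamma)\le C_\epsilon\{(\xi\wedge1)+\rho\}.\tag{B.1}
$$

This proves $\|\ell(\hat\gamma)\|_{\rm sg}=O(\rho)$. By Lemma A.1, the event $\xi\le C_\epsilon\rho$ has probability at least $1-e^{-d}\to1$. By the Cauchy–Schwarz inequality, its complement contributes $o(\rho^2)$ to $E\ell^2(\hat\gamma)$. From now on, condition on pilot data in this event.

Let $\gamma^*=\gamma/\|\gamma\|_{\tilde\Sigma}=(1+O(\rho))\gamma$. For large $M_\epsilon$ we have $\gamma^*\in\mathcal B$, so some $u^*\in\mathcal N$ has $\|u^*-\gamma^*\|=o(\rho)$. A volume bound gives

$$
\log|\mathcal N|\le\log\binom ps+s\log\{1+4M_\epsilon\log(p/s)\}\le(1+o(1))d .
$$

For $u\in\mathcal N$, the vector $u-\gamma^*$ is $2s$-sparse and has norm $O(\rho)$. It also satisfies $(u-\gamma^*)^\top\tilde\Sigma\gamma^*=-\|u-\gamma^*\|_{\tilde\Sigma}^2/2$. Apply (A.2), and take convex combinations and differences. For every $f$ in the convex hull of $\mathcal N$ and $v=u-f$, we obtain

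$$
\|v\|+\|f-\gamma\|=O(\rho),\qquad \langle v,\gamma\rangle=O(\rho^2),\qquad v^\top(\tilde\mu_j-\mu_j)=O(D\rho^2).\tag{B.2}
$$

The number of draws of $(j,k)$ is binomial with mean at most $(1-4\epsilon)n_{jk}/\nu$. Its main part eventually has at least $(1-3.5\epsilon)n_{jk}$ observations. By Chernoff's bound and C2, the probability that any part runs out tends to zero. By (B.1), that event contributes $o(\rho^2)$. We may therefore analyze Step 3 with unlimited independent observations.

**One step.** Condition on the past, and write $f=f_i$, $G=G_i$ and $v=u-f$. Then

$$
EG=\frac1D\sum_k\big(w_{1k}\mu_1^{(k)}-w_{2k}\mu_2^{(k)}\big)-\sum_kw_{3k}\Sigma^{(k)}f .
$$

By (B.2), $v^\top\delta/D=(D_*/D)\langle v,\gamma\rangle=\langle v,u^*\rangle+o(\rho^2)$. For $u=u^*$, (2.1) and (2.4) thus yield

$$
E\,v^\top G\ge\|v\|^2-(1-\tau)\rho\|v\|-o(\rho^2).\tag{B.3}
$$

For the higher moments, define the following function of the random pair $(j,k)$:

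$$
A^2=n^2\Big\{\frac{w_{jk}^2(1+b_k)}{D^2n_{jk}^2}+\frac{w_{3k}^2}{n_k^2}\Big\}=\frac{n^2}{\Lambda^2}\Big\{\frac{g_{jk}^2}{1+b_k}+g_{3k}^2\Big\}.
$$

Terms with zero weight are omitted. Since $F(r)=2d$,

$$
EA^2=\frac{2dn}{\Lambda^2}\ge n\sum_k\frac{w_{3k}^2}{n_k}\ge1,\qquad \max A\le\frac{n(1+D)\rho}\Lambda .\tag{B.4}
$$

A positive mean weight implies $a_k\le D\rho$, and hence $v^\top(\mu_j^{(k)}-\tilde\mu_j)=O(D\rho^2)$. A positive covariance weight implies $b_k\le\rho$, and hence $v^\top\Sigma^{(k)}f=O(\rho^2)$. Also $v^\top\tilde\delta/D=O(\rho^2)$. Given $(j,k)$, the mean of $v^\top G$ is therefore $(1+A)\,o(\rho)$.

Given $(j,k)$, the statistics $\bar x$ and $S$ are independent, with

$$
\operatorname{Var}(v^\top\bar x)\le\frac{(1+b_k)\|v\|^2}\nu,\qquad \operatorname{Var}(v^\top Sf)=\frac{\|v\|^2_{\Sigma^{(k)}}\|f\|^2_{\Sigma^{(k)}}+(v^\top\Sigma^{(k)}f)^2}{\nu-1}.
$$

So the conditional variance of $v^\top G$ is at most $A^2\{\|v\|^2+o(\rho^2)\}/(\nu-1)$. Using (B.4) and $n/\{T(\nu-1)\}\le1+C\epsilon$, we get

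$$
\frac T2E\,\zeta_i^2(u)\le(1+C\epsilon)\,d\,\frac{\|v\|^2}{\rho^2}+o(d).\tag{B.5}
$$

A polynomial $P$ of degree at most two in jointly Gaussian variables satisfies $E|P|^3\le8(EP^2)^{3/2}$ [19, Chapter 5]. Applying this given $(j,k)$ shows that $E|v^\top G|^3=O(\rho^3\max A\cdot EA^2)$. By (B.4), uniformly in $u$,

$$
T\,E|\zeta_i(u)|^3=O\{(1+D)\rho\,d\}=o(d).\tag{B.6}
$$

**Summing the steps.** For all real $z$, the function $B(z)=\max(1+z,1/2)$ satisfies

$$
\log B(z)\ge z-z^2/2-|z|^3,\qquad B(z)\le1+z+4|z|^3 .
$$

The definition of $f_i$ gives $\sum_u\pi_i(u)\zeta_i(u)=0$. The logarithm of the normalizing factor at step $i$ is thus at most $4\sum_u\pi_i(u)|\zeta_i(u)|^3$. Since $\pi_{T+1}(u^*)\le1$, (B.6) implies

$$
\sum_{i=1}^TE\{\zeta_i(u^*)-\zeta_i^2(u^*)/2\}\le\log|\mathcal N|+o(d)\le(1+o(1))d .
$$

Put $X^2=(T\rho^2)^{-1}\sum_iE\|u^*-f_i\|^2$. By (B.3), (B.5), Jensen's inequality and $\Lambda\rho=2d/\tau$,

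$$
\frac{2d}\tau\{X^2-(1-\tau)X-o(1)\}-(1+C\epsilon)dX^2\le(1+o(1))d .
$$

Multiplying by $\tau/(2d)$ and factoring gives

$$
(X-1)\{(1-\tau/2)X+\tau/2\}\le C\epsilon X^2+o(1).
$$

The second factor is at least $X/2$. For small $\epsilon$, it follows that $X\le1+C\epsilon+o(1)$, uniformly in $\tau$.

By convexity, $E\|\hat\gamma-\gamma^*\|^2\le(X+o(1))^2\rho^2$. Finally, $\|\hat\gamma\|\|\gamma^*\|\ell^2(\hat\gamma)\le\|\hat\gamma-\gamma^*\|^2$, and both norms on the left are $1+O(\rho)$. This proves the lemma. □

### Appendix C. A least favorable family

We first reduce an arbitrary classifier to an estimator of a threshold. Fix $\gamma_0$ with $\|\gamma_0\|_2=1$, and write $X=x_0\gamma_0+W$ with $\gamma_0^\top W=0$.

**Lemma C.1.** *Suppose $\beta^\top(X-\mu)=D'(x_0-U)$, where $D'>0$ and $U=U(W)$. Suppose also that, under $X\sim N(\mu,\Sigma)$, $x_0$ given $W$ has variance one and a mean of absolute value at most $|U|$. For a classifier $\psi$ and $H>0$, put*

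$$\hat U(W)=H-\int_{-H}^H\psi(x\gamma_0+W)\,dx .$$

*Then, with expectation under $N(\mu,\Sigma)$,*

$$
\mathcal L(\psi)\ge\kappa\,\frac{D'}D\,e^{-2H^2}E\big[(\hat U-U)^2\,\mathbb 1\{|U|\le H\}\big].
$$

*Proof.* Relative to $N(\mu,\Sigma)$, the class densities are $\exp\{\pm\beta^\top(X-\mu)/2-D^2/8\}$. Hence

$$
R(\psi)-R=e^{-D^2/8}E\Big[\big|\sinh\{D'(x_0-U)/2\}\big|\ \mathbb 1\{\psi(X)\ne\mathbb 1(x_0\ge U)\}\Big].
$$

Fix $W$ with $|U|\le H$. On $[-H,H]$, the conditional density of $x_0$ is at least $\phi(2H)$. Let $l_+$ and $l_-$ be the Lebesgue measures of the disagreement set in $[U,H]$ and in $[-H,U]$. Then $\hat U-U=l_+-l_-$. The integral of $|x-U|$ over that set is at least $(l_+^2+l_-^2)/2\ge(\hat U-U)^2/2$. Now use $|\sinh z|\ge|z|$. □

**The prior.** We use the independent block prior familiar from sparse estimation [16,17]. Choose $s'$ disjoint blocks of $L$ coordinates outside the support of $\gamma_0$. Independently in each block, choose one coordinate uniformly. Let $u$ equal $1/\sqrt{s'}$ at the chosen coordinates and zero elsewhere. Let $0<\lambda<1$ and $\chi=(1+D)\lambda\rho$. There are two designs.

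- **Design (a).** Take $s'=\lfloor s/2\rfloor$ and $L=\lfloor p/s'\rfloor-1\ge\max(3,p/s)$. The vector $\gamma_0$ has $s'$ equal nonzero entries. Both $\lambda$ and $\chi$ are at most $1/16$.
- **Design (b).** Take $s'=s-1$, $L=\lfloor(p-1)/s'\rfloor$ and $\gamma_0=e_1$. Here $\lambda$ is fixed and C2 holds, so $\chi\to0$.

Put

$$
\bar r=\lambda(r_1+r_2),\quad D'=\sqrt{D^2-\bar r^2},\quad y_0=\frac{D'-\lambda r_3\bar r}2,\quad A_k=I_p-\lambda g_{3k}\gamma_0u^\top .
$$

Generate class $j$ of study $k$ as

$$
(-1)^{j-1}(y_0\gamma_0+\lambda g_{jk}u)+\sqrt{\sigma_k}\,A_kZ,\qquad Z\sim N(0,I_p),\qquad \sigma_k=\frac{1+b_k}{1+\alpha_k}.\tag{C.1}
$$

Here $\alpha_k$ is the size of $A_kA_k^\top(A_0A_0^\top)^{-1}-I_p$. Size means the largest row or column $\ell_1$ norm in (a), and the spectral radius in (b). By symmetry, $\alpha_k$ does not depend on $u$. Note that $\sigma_0=1$ and $g_{j0}=r_j$.

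**Membership.** We have $A_0^{-1}\delta=D'\gamma_0+\bar ru$. The separation is therefore exactly $D$, and

$$
\beta=D'(\gamma_0+tu),\qquad t=\lambda r_3+\bar r/D'\in[\lambda\rho,2\lambda\rho].
$$

Thus $\beta$ is $s$-sparse. The Mahalanobis distance from $\mu_j^{(k)}$ to $\mu_j$ is at most $\lambda a_k\sqrt{1+\chi^2}\le a_k$.

Let $z_k=\lambda\min(r_3,b_k)$, so that $A_k-A_0=z_k\gamma_0u^\top$. In (a), size is a submultiplicative norm and $\gamma_0u^\top$ has size one, so $\alpha_k\le16z_k$. In (b), $A_kA_k^\top\Omega$ is similar to $(I_p+z_k\gamma_0u^\top)(I_p+z_ku\gamma_0^\top)$, so $\alpha_k\le z_k+z_k^2$. In both cases $\alpha_k\le\min(b_k,16\chi)$. Consequently $\sigma_k\ge1$, and $\Delta^{(k)}$ has size at most $\sigma_k-1+\sigma_k\alpha_k=b_k$.

Design (a) therefore lies in $\Theta_1$, and design (b) eventually lies in $\Theta$.

**Information about one block.** We use the strong converse argument of Wolfowitz [20]. Reveal the choices in all blocks but one. Let $v$ be the part of $u$ in the remaining block, so $\|v\|_2^2=1/s'$. Let $P_v$ be the law of the data. Let $Q$ be the law obtained by replacing $u$ with $u-v$ in (C.1) and in $A_k$, keeping all scalars fixed. It does not depend on $v$.

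The matrices $A_k$ have determinant one under both laws. An observation generated under $P_v$ and standardized under $Q$ equals

$$
Z'=Z\pm\lambda g_{jk}\sigma_k^{-1/2}v-\lambda g_{3k}(v^\top Z)\gamma_0 .
$$

Its log-likelihood ratio is

$$
\frac{\|Z'\|_2^2-\|Z\|_2^2}2=\pm\frac{\lambda g_{jk}}{\sqrt{\sigma_k}}v^\top Z-\lambda g_{3k}(v^\top Z)(\gamma_0^\top Z)+\frac{\lambda^2g_{3k}^2}2(v^\top Z)^2+\frac{\lambda^2g_{jk}^2}{2\sigma_ks'}.
$$

The mean is $\lambda^2(g_{jk}^2/\sigma_k+g_{3k}^2)/(2s')$. The three random terms are uncorrelated, and the variance is at most three times the mean. Summing and using $F(r)=2d$, we find that $\log(dP_v/dQ)$ has mean

$$J\le(1+16\chi)\lambda^2d/s'$$

and variance at most $3J$.

Let $\pi_*$ be the largest probability of guessing the choice in a block correctly. Split according to whether the log-likelihood ratio exceeds $x>J$. Chebyshev's inequality gives

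$$
\pi_*\le\frac{e^x}L+\frac{3J}{(x-J)^2}.\tag{C.2}
$$

In each block, the sum of the squared posterior probabilities is at most their maximum. Hence the posterior mean $\bar u$ of $u$ satisfies $E\|\bar u\|_2^2\le\pi_*$.

**The risk.** We have $\mu=\omega u$, where $\omega=\lambda(r_1-r_2)/2$ and $|\omega|\le\chi$. Under $N(\mu,\Sigma)$, the vector $W-\omega u$ is standard normal on $\gamma_0^\perp$, and $x_0$ given $W$ is $N(-\lambda r_3(u^\top W-\omega),1)$. So Lemma C.1 applies with $U=-t(u^\top W-\omega)$ and $H=Mt$, for any $M>0$.

On $\{|U|\le H\}$, the density of $W$ relative to the standard normal law is at least $e^{-M\chi}$. Hence

$$
\mathcal L(\hat\psi)\ge\kappa\sqrt{1-\chi^2}\,e^{-8M^2\chi^2-M\chi}\,Y,\qquad Y=E_W\big[(\hat U-U)^2\mathbb 1\{|U|\le H\}\big]\le4M^2t^2,\tag{C.3}
$$

where now $W$ is standard normal on $\gamma_0^\perp$ and independent of $u$ and the data.

The function $\hat U$ depends on $u$ only through the data. Averaging over the prior, we get $E(\hat U-U)^2\ge t^2E\|u-\bar u\|_2^2\ge t^2(1-\pi_*)$. On $\{|U|>H\}$ we have $(\hat U-U)^2\le4U^4/H^2$, and $EU^4\le10t^4$. Therefore

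$$
EY\ge t^2(1-\pi_*-40/M^2).\tag{C.4}
$$

### Appendix D. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Note that $\Psi\asymp\kappa\min\{\mathcal E+\mathcal E_0,(1+D)^{-2}\}$. If $(1+D)^2(\mathcal E+\mathcal E_0)\le c$, the upper bound follows from Lemma 2.1(i) and (A.4). Otherwise $\Psi\asymp1\wedge D$, and a constant classifier has $\mathcal L\wedge1\le C(1\wedge D)$.

For the lower bound, use design (a) with $\lambda=c_*\min\{1,1/((1+D)\rho)\}$ and a small absolute constant $c_*$. Then $J\le6c_*^2\log L$. Taking $x=\frac12\log L$ in (C.2) gives $\pi_*\le3^{-1/2}+Cc_*^2\le3/4$. With $M=20$, (C.4) gives $EY\ge0.15t^2$. Since $Y\le1600t^2$, we have $P(Y\ge0.1t^2)\ge c$. By (C.3), some parameter in $\Theta_1$ satisfies

$$
P\big[\mathcal L(\hat\psi)\ge c\kappa\min\{\mathcal E,(1+D)^{-2}\}\big]\ge c .
$$

It remains to obtain the midpoint term. Put $t_*^2=\mathcal E_0/2$ and $t=(t_*\wedge1)/2$. Let $\gamma_0=e_1$ and $\Sigma^{(k)}=(1+b_k)I_p$. For $U\in\{-t,t\}$, give study $k$ the class means $(U\pm D/2)e_1$ if $a_k\le t_*$, and $\pm De_1/2$ otherwise. Both parameters lie in $\Theta_1$.

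By (A.1), their Kullback–Leibler divergence is $2t^2N_M(t_*)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Apply Lemma C.1 with $H=t$. For every classifier, $E_W(\hat U-t)^2+E_W(\hat U+t)^2\ge2t^2$. Under one of the two parameters, therefore, $\mathcal L(\hat\psi)\ge c\kappa(\mathcal E_0\wedge1)$ with probability at least $1/4$. The larger of the two lower bounds is at least $c\Psi$. □

*Proof of Theorem 2.2.* Apply (A.4) with $x=O(\rho)$ and $z^2=C_\epsilon\mathcal E_0=o(\rho^2)$. Since $D\rho\to0$, Lemma 2.1(ii) gives

$$\sup_\Theta E\,\mathcal L(\psi_{\hat\gamma})\le(1+C\epsilon+o(1))\kappa\rho^2 .$$

For the lower bound, use design (b). Since $s\to\infty$ and $p/s\to\infty$, we have $J\le(\lambda^2+o(1))\log L$. Taking $x=\lambda\log L$ in (C.2) gives $\pi_*\to0$. By (C.3) and (C.4),

$$
\liminf\frac{\mathfrak R(\Theta)}{\kappa\rho^2}\ge\lambda^2(1-40/M^2).
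$$

Let $\lambda\uparrow1$, $M\to\infty$ and $\epsilon\downarrow0$, and multiply by $R$. □

### Appendix E. Proof of Theorem 2.3

*Proof.* From $\rho^2\asymp\mathcal E$ we get $\rho\ge c(1+1/D)\sqrt{d/n}$. By C2, eventually $s\le d\le n$ and $1/n\le D\le n$.

Put $\iota=1/\log n$. Round $s$, $D$ and each source radius not exceeding $n$ up to $\mathcal G$, taking the integer part for $s$. Replace larger radii by $\infty$. Use primes for the resulting quantities. Then $s'\ge s$, $d'\le(1+\iota)d$ and $D'/D\to1$. Each finite rounded radius satisfies $h\le h'\le(1+\iota)h+1/n$.

We claim that $\rho'\le(1+o(1))\rho$. Let $r'$ solve the primed problem (2.3). Its target terms give $r_j'^2\le2d'/m_{j0}=o(d)$, so $r_j'\le n$. Put $r_j''=(r_j'-1/n)_+/(1+\iota)$. Then $(r_j''-h_{jk})_+\le(r_j'-h_{jk}')_+$ for all $j,k$.

If $j=3$ or $b_k\le n$, then $m_{jk}\le(1+\iota)m_{jk}'$. The remaining $m_{jk}$ sum to at most one, so their terms contribute $o(d)$ to $F(r'')$. Thus $F(r'')\le(1+o(1))2d$. Since $F(\lambda r'')\le\lambda^2F(r'')$ for $0<\lambda\le1$, a multiple $(1-o(1))r''$ is feasible. Finally $(1+2/D)/n=o(\rho)$, which proves the claim.

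The true parameter lies in $\Theta(s',D,a',b')$. By Lemma 2.1(ii), the output $\hat\gamma'$ at this grid point satisfies

$$E\ell^2(\hat\gamma')\le(1+C\epsilon+o(1))\rho^2,\qquad\|\ell(\hat\gamma')\|_{\rm sg}=O(\rho).$$

Let $\mathcal M$ be the set of all outputs. As $|\mathcal G|\le C\log^2n$, we have $\log(2|\mathcal M|)\le C(K+1)\log\log n$. Condition on $\mathcal M$, which is independent of the validation data. Define $\xi_V$ by (A.2), using the validation moments and the subspaces $\operatorname{span}(u,\gamma)$, $u\in\mathcal M$. The proof of Lemma A.1 applies with no bias and at most $81|\mathcal M|$ net points. It gives $\|\xi_V\wedge1\|_{\rm sg}\le C_\epsilon\sqrt{\mathcal E_A}$.

By Lemma A.2, the selected direction $\hat u$ satisfies

$$
\ell^2(\hat u)\le(1+\epsilon)\ell^2(\hat\gamma')+C_\epsilon(\xi_V\wedge1)^2 .
$$

Apply (A.4) with $x=O(\rho+\sqrt{\mathcal E_A})$ and $z^2=C_\epsilon/n_0$ to obtain the stated bound. If $\mathcal E_A=o(\rho^2)$, then $\mathcal E_0\le1/n_0=o(\rho^2)$, and Theorem 2.2 gives the last assertion. □

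### Appendix F. Proof of Proposition 2.1

*Proof.* By Lemma A.1, $\xi\le C_\epsilon\sqrt{\mathcal E}$ with probability tending to one. On this event $\|\tilde\Sigma\beta-\tilde\delta\|_{(s)}\le3\sqrt{C_2}D\xi$, so $\beta$ is feasible. Thus $v=\hat\beta-\beta$ satisfies $\|v\|_1\le2\sqrt s\|v\|_2$.

As in [21], split $v$ into blocks $v_i$ of at most $s$ entries, in decreasing order of magnitude. Then $\sum_i\|v_i\|_2\le\|v\|_2+\|v\|_1/\sqrt s\le3\|v\|_2$. Applying (A.2) to each pair of blocks gives

$$
(C_1-9C_2\xi)\|v\|_2^2\le v^\top\tilde\Sigma v\le3\|v\|_2\|\tilde\Sigma v\|_{(s)}\le6C_3D\sqrt{\mathcal E}\,\|v\|_2 .
$$

Hence $\ell(\hat\beta)\le2\|v\|/D=O_p(\sqrt{\mathcal E})$. The midpoint error $\omega$ in Lemma A.3 is $O_p(\sqrt{\mathcal E_0})$, and (A.3) completes the proof. □
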